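\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}{\medskip\noindent$\bullet$ }

\title{Hidden Convexity Is a Local Property,\\ up to Slack Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the smooth, inf-compact minimization problems with inequality
constraints that are strongly convex problems in disguise, for all right-hand
sides at once. Three properties turn out to be equivalent: the problem has an
exact convex relaxation; it becomes convex under a global change of variables
once squared slack variables are added; its first and second derivatives pass a
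pointwise semidefinite test. The number~$p$ of constraints is arbitrary, and no
constraint qualification is needed. Under the usual rank assumption, the test
amounts to the nondegenerate convexity of a local conditional infimum. In that
case, we prove that $p$ slack variables suffice, and that this number is optimal
for every $p\geq2$.
\end{abstract}

\section{Introduction}

A nonconvex minimization problem is sometimes a convex one in disguise. The
literature on this ``hidden convexity'' relies mainly on two mechanisms. The
first is a change of variables that makes the objective and the constraints
convex together; it is surveyed in~\cite{Horst}, and recent algorithms exploit
its mere existence~\cite{FHLW}. The second is an exact relaxation, where the
problem is embedded in a larger convex one whose solutions can be brought back
without loss~\cite{BT,Xia}. Chancelier and De~Lara~\cite{CD21,CD26} approach the
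subject through the conditional infimum. They show that its convexity is
sufficient for hidden convexity, and they determine when this happens for a
quadratic function and the square mapping. In these works, the convexifying
mapping is either given or assumed. We ask which problems possess one.

A single optimal value can always be matched by a convex problem with constant
objective. We therefore require one convex model for all the problems
\begin{equation}
\min\{h_0(w)\mid w\in\WW,\ h_1(w)\leq x_1,\ldots,h_p(w)\leq x_p\},
\qquad x\in\RR^p,
\label{eq:problem}
\end{equation}
and we work in the nondegenerate setting, where convex models have positive
definite Hessians.

Our main result (Theorem~\ref{th:main}) is a local-to-global principle. Suppose
that the~$h_i$ are inf-compact and that, near each point, some coordinates make
them all strongly convex. Then there are positive definite quadratic forms~$Q_i$
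such that one global change of variables makes all the functions
$h_i(w)+Q_i(z)$ strongly convex. The slack variables~$z$ leave the value
of~\eqref{eq:problem} unchanged, since $z=0$ is always best. The local condition
is also necessary, even for an exact relaxation to exist. Hence, up to slack
variables, the two mechanisms reveal the same problems, and these are recognized
by a semidefinite test on two derivatives. Under a rank assumption, we show that
$p$ slack variables suffice (Theorem~\ref{th:regular}) and that, for $p\geq2$,
fewer may not (Theorem~\ref{th:lower}).

Let us turn to earlier work. For a single function ($p=0$), global changes of
variables are provided by Gr\"une, Sontag and Wirth~\cite{GSW}, and by Boumal,
Criscitiello and Rebjock~\cite{BCR}, who also use an extra variable to remove a
topological obstruction. For several functions, the known necessary condition is
invexity with a common kernel~\cite{Hanson,Craven81}, which is characterized by
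means of Lagrangians in~\cite{BM,ML}. Craven~\cite{Craven99} compares invex and
convexifiable vector functions, and obtains local results for an intermediate
class. We know of no published global converse for systems of constraints.

Here is the plan. Sect.~\ref{sec:families} contains the definitions, the test
and its first consequences. In Sect.~\ref{sec:global}, we develop two tools that
produce global changes of variables. We prove the three theorems in
Sect.~\ref{sec:main}, and we discuss their limits in Sect.~\ref{sec:conclusion}.

\section{Convexifiable families of functions}
\label{sec:families}

We define several forms of hidden convexity in~\S\ref{ss:def}, we introduce a
pointwise test in~\S\ref{ss:test}, and we draw global consequences from it
in~\S\ref{ss:prop}.

Smooth means $C^\infty$. We call a function \emph{strongly convex} if it is
smooth and its Hessian is positive definite at every point; no uniform modulus
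is required. Inequalities between vectors are componentwise, the~$e_i$ are the
canonical vectors, and $\one=(1,\ldots,1)$. A \emph{cutoff} is a smooth function
with values in~$[0,1]$. We use \emph{Finsler's lemma} in the following form: if
symmetric matrices $H$ and $N\succeq0$ depend continuously on a point of a
compact set, and $H$ is positive definite on $\ker N$ at each point, then
$H+tN\succ0$ on the whole set for all large~$t$.

\subsection{Definitions}
\label{ss:def}

\paragraph{Families and Lagrangians.}
Let $\WW$ be a connected smooth manifold without boundary, of
dimension~$n\geq1$. A \emph{family} is a smooth mapping
$h=(h_0,\ldots,h_p):\WW\to\RR^{p+1}$ whose components are inf-compact, that is,
have compact sublevel sets.\footnote{Fixed regular equality constraints can be
included in~$\WW$. Inf-compactness is relaxed in Corollary~\ref{cor:main}.}
Let $\Delta$ be the unit simplex of~$\RR^{p+1}$. The \emph{Lagrangians} are the
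functions $h_\lambda=\lambda\cdot h$, and the \emph{critical set} is
\[
P=\{w\in\WW\mid dh_\lambda(w)=0\text{ for some }\lambda\in\Delta\}.
\]
This is the set of the Fritz John points of the problems~\eqref{eq:problem}. By
Gordan's theorem, $w\notin P$ if and only if some tangent vector~$V$ satisfies
$dh_i(w)V>0$ for all~$i$.

\paragraph{Forms of hidden convexity.}
Following~\cite{CD21}, the \emph{conditional infimum} of a function~$g$ with
respect to a mapping~$\theta$ is
$\inf[g\mid\theta](x)=\inf\{g(u)\mid\theta(u)=x\}$.

\begin{definition}
We say that a family~$h$
\begin{enumerate}
\item is \emph{locally convexifiable} if every point lies in a chart in which
all the~$h_i$ are strongly convex;
\item is \emph{convexifiable} if there is a diffeomorphism~$\Phi$, from an open
convex subset of~$\RR^n$ onto~$\WW$, such that all the $h_i\circ\Phi$ are
strongly convex;
\item is \emph{convexifiable with $k$ slack variables} if, for some positive
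definite quadratic forms $Q_0,\ldots,Q_p$ on~$\RR^k$, the family
$(h\oplus Q)(w,z)=h(w)+Q(z)$ on $\WW\times\RR^k$ is convexifiable;
\item has an \emph{exact convex relaxation} if there are an open convex
subset~$\Omega$ of a Euclidean space, strongly convex functions
$g_0,\ldots,g_p$ on~$\Omega$, and smooth mappings $\iota:\WW\to\Omega$ and
$\sigma:\Omega\to\WW$ such that
\begin{equation}
\sigma\circ\iota=\mathrm{id},\qquad g\circ\iota=h,\qquad h\circ\sigma\leq g.
\label{eq:relax}
\end{equation}
\end{enumerate}
\end{definition}

Under~\eqref{eq:relax}, we have $h_\lambda=\inf[g_\lambda\mid\sigma]$ for all
$\lambda\in\Delta$. For every~$x$, problem~\eqref{eq:problem} has the same value
as the convex problem with $g$ in place of~$h$, and $\sigma$ maps solutions to
solutions. This is the strong hidden convexity of~\cite{CD21}, with a model and
a recovery mapping that do not depend on~$x$.

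\subsection{A second-order test}
\label{ss:test}

The test is a second-order condition with matrix multipliers. In a chart
around~$w$, it reads as follows.
\begin{itemize}
\item[(T)] If $Z_0,\ldots,Z_p$ are positive semidefinite $n\times n$ matrices,
not all zero, such that $\sum_i\partial_lh_i(w)Z_i=0$ for $l=1,\ldots,n$, then
$\sum_i\mathrm{tr}\big(Z_i\nabla^2h_i(w)\big)>0$.
\end{itemize}
Taking traces shows that (T) is vacuous outside~$P$. The next proposition is
elementary; inequalities of the type~\eqref{eq:Gamma} go back to Craven's local
study of invexity~\cite{Craven81}.

\begin{proposition}
\label{pr:test}
Fix a chart around~$w$. The following are equivalent: the point~$w$ lies in some
chart in which all the~$h_i$ are strongly convex; there are symmetric matrices
$\Gamma_1,\ldots,\Gamma_n$ with
\begin{equation}
\nabla^2h_i(w)+\sum_l\partial_lh_i(w)\Gamma_l\succ0,\qquad i=0,\ldots,p;
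\label{eq:Gamma}
\end{equation}
the test {\rm(T)} holds at~$w$.
\end{proposition}

\begin{proof}
Affine changes of chart preserve strong convexity, so we need only consider
changes of the form $u\mapsto w+u+\frac12(u^\top\Gamma_lu)_l+O(|u|^3)$. They
turn the Hessians at~$w$ into the matrices in~\eqref{eq:Gamma}. As~$\Gamma$
varies, these tuples of matrices form an affine space. By separation, this space
misses the open cone of positive definite tuples if and only if (T) fails.
\end{proof}

With $Z_i=\lambda_ivv^\top$, we see that a locally convexifiable family has the
following property.
\begin{itemize}
\item[(L)] For every $\lambda\in\Delta$, the Hessian of~$h_\lambda$ is positive
definite at each critical point of~$h_\lambda$.
\end{itemize}
Both (L) and local convexifiability pass from~$h$ to $h\oplus Q$, whose critical
set is $P\times\{0\}$.

\subsection{Properties of locally convexifiable families}
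\label{ss:prop}

\begin{proposition}
\label{pr:lagr}
Let the family~$h$ satisfy {\rm(L)}.
\begin{enumerate}
\item For $\lambda\in\Delta$, the Lagrangian~$h_\lambda$ has a single critical
point~$w_\lambda$, which is its minimizer. The mapping $\lambda\mapsto w_\lambda$
extends smoothly to a neighborhood of~$\Delta$, where $w_\lambda$ remains a
nondegenerate local minimizer of~$h_\lambda$. In particular, $P$ is compact.
\item For $y\in\RR^{p+1}$, the function $\max_i(h_i-y_i)$ has a unique
minimizer $m(y)$, and its minimum is
$\max_{\lambda\in\Delta}(h_\lambda(w_\lambda)-\lambda\cdot y)$. The mapping~$m$
is continuous, takes values in~$P$, and satisfies $m(h(w))=w$ for $w\in P$.
\end{enumerate}
\end{proposition}

\begin{proof}
\step The function~$h_\lambda$ is inf-compact and its critical points are
nondegenerate minimizers. For any Riemannian metric, every descending gradient
trajectory thus converges to one of them, and their basins are disjoint open
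sets. As $\WW$ is connected, there is only one basin. The implicit function
theorem gives the rest of the first item.

\step Let $\lambda$ maximize $h_\lambda(w_\lambda)-\lambda\cdot y$
over~$\Delta$. The derivative of this function in the direction $e_i-\lambda$ is
$(e_i-\lambda)\cdot(h(w_\lambda)-y)$, and it is nonpositive. Hence, for all~$w$,
\[
\max_i(h_i(w_\lambda)-y_i)\leq h_\lambda(w_\lambda)-\lambda\cdot y
\leq h_\lambda(w)-\lambda\cdot y\leq\max_i(h_i(w)-y_i),
\]
and the middle inequality is strict unless $w=w_\lambda$. This identifies the
minimizer and the minimum. The mapping~$m$ has a closed graph and values in a
compact set, so it is continuous. Finally, for any $\lambda\in\Delta$ and
$y=h(w_\lambda)$, the function $\max_i(h_i-y_i)$ is at least
$h_\lambda-h_\lambda(w_\lambda)\geq0$, and it vanishes at~$w_\lambda$.
\end{proof}

We now build an invexity kernel with separated variables. The use of a theorem
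of the alternative for this purpose is classical~\cite{BM,ML}.

\begin{proposition}
\label{pr:kernel}
Let $h$ be a locally convexifiable family on~$\RR^n$.
\begin{enumerate}
\item There are smooth mappings $\kappa_a:\RR^n\to\RR^n$ and
$R_a:\RR^n\to\RR^{n\times n}$, the supports of the~$R_a$ being locally finite,
such that $\sum_aR_a\,d\kappa_a=I$ and the following holds. Set
\begin{align*}
\eta(w',w)&=\textstyle\sum_aR_a(w)\big(\kappa_a(w')-\kappa_a(w)\big),\\
B_i(w',w)&=h_i(w')-h_i(w)-dh_i(w)\eta(w',w).
\end{align*}
Then, for every $w\in\RR^n$, the function $B_i(\cdot,w)$ is positive on
$P\setminus\{w\}$ and has a nondegenerate local minimum, equal to~$0$, at~$w$.
\item There is a continuous mapping
$\gamma:P\times\RR^n\times[0,+\infty]\to\RR^n$ such that $\gamma(w',w,0)=w$,
$\gamma(w',w,+\infty)=w'$ and
\begin{equation}
h(\gamma(w',w,t))\leq e^{-t}h(w)+(1-e^{-t})h(w').
\label{eq:gamma}
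\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\step Fix $a\in\RR^n$, and a chart~$\kappa$ around~$a$ in which all the~$h_i$
are strongly convex, with $\kappa(a)=0$ and $d\kappa(a)=I$. For $w'\neq a$, the
system
\[
dh_i(a)\xi<h_i(w')-h_i(a),\qquad i=0,\ldots,p,
\]
has a solution~$\xi$. Otherwise, by the theorem of the alternative, some
$\lambda\in\Delta$ would satisfy $dh_\lambda(a)=0$ and
$h_\lambda(w')\leq h_\lambda(a)$, against Proposition~\ref{pr:lagr}. For $w'$
near~$a$, the vector $\xi=\kappa(w')$ is a solution. A partition of unity thus
yields a smooth $\kappa_a:\RR^n\to\RR^n$ that solves the system for all
$w'\neq a$, and equals~$\kappa$ on an open neighborhood~$O_a$ of~$a$ whose image
is a ball. For $w$ in a small enough neighborhood $O'_a\subset O_a$ of~$a$, the
function
\[
w'\mapsto h_i(w')-h_i(w)-dh_i(w)\,d\kappa_a(w)^{-1}\big(\kappa_a(w')-\kappa_a(w)\big)
\]
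is positive on $P\setminus O_a$, by compactness. By strong convexity, it is
positive on $O_a\setminus\{w\}$, with a nondegenerate minimum at~$w$. We take a
locally finite partition of unity $(\rho_a)$ subordinate to $(O'_a)$, and we set
$R_a=\rho_a\,d\kappa_a^{-1}$.

\step For finite~$t$, let $\gamma(w',w,\cdot)$ solve
$\dot\gamma=\eta(w',\gamma)$ with initial value~$w$. As $B_i\geq0$ for
$w'\in P$, we have $\frac{d}{dt}h_i(\gamma)\leq h_i(w')-h_i(\gamma)$. This
gives~\eqref{eq:gamma}, hence global existence by inf-compactness. If
$(w'_k,w_k,t_k)\to(w',w,+\infty)$, then the points $\gamma(w'_k,w_k,t_k)$ are
bounded, and each cluster point~$w''$ satisfies $h(w'')\leq h(w')$. Since $w'$
is the unique minimizer of a Lagrangian, $w''=w'$. So $\gamma$ extends
continuously to $t=+\infty$.
\end{proof}

\section{Construction of global changes of variables}
\label{sec:global}

We first show that a convex chart around the critical set is enough. The idea is
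to compress the rest of~$\WW$ into a thin shell around a convex body. It is a
counterpart, for the domain, of Fenchel's convexification by a rapidly
increasing transformation of the range~\cite{Fenchel}.

\begin{proposition}
\label{pr:shell}
Let $h$ be a family whose critical set~$P$ is compact and lies in a chart, with
convex image, in which all the~$h_i$ are strongly convex. Then $h$ is
convexifiable.
\end{proposition}

\begin{proof}
We identify the domain of the chart with its image~$\Omega_0$, and we proceed in
three steps.

\step First, we build a flow. There is a smooth~$\beta$ on~$\RR^n$, negative
on~$P$, with $\nabla^2\beta\succeq I$ and $B=\{\beta\leq0\}\subset\Omega_0$:
mollify the distance to the convex hull of~$P$, subtract a small constant, add a
small multiple of~$|u|^2$, and rescale.

At each point outside~$P$, some vector~$V$ satisfies $dh_i(V)>0$ for all~$i$. At
$u\in\partial B$, we can also require $d\beta(V)>0$. Otherwise, as
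$d\beta(u)\neq0$, Gordan's theorem gives $\lambda\in\Delta$ and $c\geq0$ with
$dh_\lambda(u)+c\,d\beta(u)=0$. Then $u$ is the unique minimizer of~$h_\lambda$
on~$B$, although $h_\lambda$ has a global minimizer in $P\subset\mathrm{int}B$.

A partition of unity gives a smooth field~$V$ on $\WW\setminus P$ with these
properties. We divide it by $dh_0(V)$, and multiply it by a cutoff that vanishes
near~$P$ and equals~$1$ outside $\mathrm{int}B$. As $h_0$ is inf-compact, the
flow~$\varphi_t$ of~$V$ is complete. Trajectories cross~$\partial B$ outwards
only, and every point outside~$B$ reaches~$\partial B$ in backward time, because
$h_0$ is bounded below. Hence $(\omega,t)\mapsto\varphi_t(\omega)$ is a
diffeomorphism from $\partial B\times\RR_+$ onto $\WW\setminus\mathrm{int}B$.
We fix $r_0>0$ such that the shell $\Sigma=\{0\leq\beta\leq r_0\}$ lies
in~$\Omega_0$ and $d\beta(V)>0$ on~$\Sigma$.

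\step Second, we define~$\Phi$ and bound the Hessians. Let $0<r_1<r_0$, and let
$\tau$ be a smooth convex function on $]-\infty,r_1[$ that vanishes on~$\RR_-$,
has positive derivative on $]0,r_1[$, and tends to~$+\infty$ at~$r_1$. On the
open convex set $\Omega=\{\beta<r_1\}$, we put
\[
\Phi(u)=\varphi_{\tau(\beta(u))}(u).
\]
This mapping is the identity on~$B$. Along the trajectory of
$\omega\in\partial B$, it acts as $t\mapsto t+\tau(\beta(\varphi_t(\omega)))$,
which has derivative at least~$1$ and tends to~$+\infty$. So $\Phi$ is a
diffeomorphism from~$\Omega$ onto~$\WW$.

On $\Sigma\times\RR_+$, let $a_i(u,t)=h_i(\varphi_t(u))$. By compactness, there
is a smooth nondecreasing function $M(t)\geq1$ such that
$\partial_ta_i\geq1/M(t)$ and the Hessians of the~$a_i$ have norm at
most~$M(t)$. There are also $t_0>0$ and $\alpha\in\,]0,1]$ such that
$\partial_{uu}a_i\succeq2\alpha I$ for $t\leq t_0$. Take
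$u\in\Omega\setminus B$ and a unit vector~$\xi$, and write $t=\tau(\beta(u))$
and $s=\tau'\,d\beta(u)\xi$. Then
\begin{align*}
\nabla^2(h_i\circ\Phi)(\xi,\xi)
&=\partial_{uu}a_i(\xi,\xi)+2s\,\partial_{ut}a_i(\xi)+s^2\partial_{tt}a_i
+\partial_ta_i\Big(\tau'\nabla^2\beta(\xi,\xi)+\frac{\tau''}{\tau'^2}s^2\Big)\\
&\geq\partial_{uu}a_i(\xi,\xi)-\alpha+\frac{\tau'}{M}
+s^2\Big(\frac{\tau''}{M\tau'^2}-\frac{2M^2}{\alpha}\Big),
\end{align*}
where we used $2M|s|\leq\alpha+M^2s^2/\alpha$. This is positive as soon as
\begin{equation}
\tau''/\tau'^2\geq2M(t)^3/\alpha\quad\text{for }t>0,
\qquad\tau'\geq3M(t)^2\quad\text{for }t\geq t_0.
\label{eq:tau}
\end{equation}

\step Third, we choose~$\tau$. Let $L$ be smooth on $]0,+\infty[$, equal to
$\log(t\log^2t)$ near~$0$, with $L'\geq2M^3/\alpha+2M'/M$. This is possible
because the derivative of $\log(t\log^2t)$ tends to~$+\infty$ at~$0$. For $c>0$,
let $\tau$ be the inverse of $t\mapsto c\int_0^te^{-L}$, and let
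$r_1=c\int_0^\infty e^{-L}$, which is finite. For small $r>0$ we have
$\tau(r)=e^{-c/r}$, so $\tau$ extends smoothly by~$0$. Moreover,
$\tau'=e^{L(t)}/c$ and $\tau''/\tau'^2=L'(t)$. As $e^L/M^2$ is nondecreasing,
\eqref{eq:tau} and $r_1<r_0$ hold for small~$c$.
\end{proof}

Under~(L), Proposition~\ref{pr:shell} applies to~$h_0$ alone, with $B$ a ball.
So $\WW$ is diffeomorphic to~$\RR^n$, a known fact (see~\cite{BCR}).
\emph{Whenever {\rm(L)} holds, we may therefore assume that $\WW=\RR^n$.}

Next, we show that the convex set through~$P$ need not have full dimension.

\begin{definition}
A \emph{convex core} of a family~$h$ on~$\RR^n$ is a smooth injective immersion
$j:D\to\RR^n$, where $D\subset\RR^d$ is open and convex, such that
\begin{enumerate}
\item all the $h_i\circ j$ are strongly convex, and $P=j(S)$ for a compact set
$S\subset D$;
\item near $S\times\{0\}\subset\RR^d\times\RR^{n-d}$, there is a local
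diffeomorphism~$J_0$ such that $J_0(u,0)=j(u)$ and all the $h_i\circ J_0$ are
strongly convex.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{pr:core}
A family that satisfies {\rm(L)} and has a convex core is convexifiable.
\end{proposition}

\begin{proof}
Let $K\subset D$ be the convex hull of~$S$. We thicken~$j$ along~$K$.

\step Call a field~$E$ of $n\times(n-d)$ matrices a \emph{frame} if $[dj,E]$ is
invertible. As $D$ is contractible, there is a frame~$E_1$ on~$D$. Near~$S$, the
frame $E_0=\partial_vJ_0(\cdot,0)$ can be written $dj\,A+E_1A'$, with $A'$
invertible. By Proposition~\ref{pr:lagr},
$\varrho=(j|_S)^{-1}\circ m\circ h\circ j$ is a continuous retraction of~$D$
onto~$S$. So $dj\,(A\circ\varrho)+E_1(A'\circ\varrho)$ is a continuous frame
on~$D$, equal to~$E_0$ on~$S$. We glue a close smooth approximation of it
to~$E_0$, using a cutoff supported close to~$S$. The result is a smooth
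frame~$E$ near~$K$, equal to~$E_0$ near~$S$.

\step Let $\chi$ be a cutoff equal to~$1$ near~$S$, with support close to~$S$,
and put
\[
J(u,v)=j(u)+E(u)v+\tfrac12\chi(u)\,\partial_{vv}J_0(u,0)(v,v).
\]
Let $H_i(u)$ be the Hessian of $h_i\circ J$ at $(u,0)$. Its $uu$ block is
positive definite. The whole matrix is positive definite for $u$ in an open
neighborhood~$O$ of~$S$, where $J$ and~$J_0$ agree to second order. As
$j(u)\notin P$ for $u\notin S$, there is a smooth $Y:D\to\RR^n$ such that the
functions $c_i(u)=dh_i(j(u))Y(u)$ are nonnegative, and positive outside~$O$.
Adding $\frac t2|v|^2Y(u)$ to~$J$ turns $H_i$ into
$H_i+t\,c_i\,\mathrm{diag}(0,I)$. By Finsler's lemma, these matrices are
positive definite on~$K$ for large~$t$.

The resulting mapping is injective on the compact set $K\times\{0\}$, and its
differential is invertible there. So it is a diffeomorphism on a convex
neighborhood of $K\times\{0\}$, on which it makes all the~$h_i$ strongly convex.
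Proposition~\ref{pr:shell} applies.
\end{proof}

\section{Characterizing hidden convexity using slack variables}
\label{sec:main}

We prove the general characterization in~\S\ref{ss:general}.
In~\S\ref{ss:regular}, we specialize to regular families, and we determine how
many slack variables they need.

\subsection{A necessary and sufficient condition for hidden convexity}
\label{ss:general}

\begin{theorem}
\label{th:main}
For any family~$h$, the following are equivalent:
\begin{enumerate}
\item[(i)] the test {\rm(T)} holds at every point of~$P$;
\item[(ii)] $h$ is locally convexifiable;
\item[(iii)] $h$ is convexifiable with $k$ slack variables, for some~$k$;
\item[(iv)] $h$ has an exact convex relaxation.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{pr:test} gives (i)$\iff$(ii). For (iii)$\implies$(iv), we take
$g=(h\oplus Q)\circ\Phi$ and $\iota(w)=\Phi^{-1}(w,0)$, and we let $\sigma$ be
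the first component of~$\Phi$.

Assume~(iv). The function $g_i-h_i\circ\sigma$ is minimal at~$\iota(w)$, so that
$dg_i=dh_i\,d\sigma$ there. Differentiating $h_i=g_i\circ\iota$ twice in a
chart, we get
\[
\nabla^2h_i-dh_i\,d\sigma\,d^2\iota=d\iota^\top\,\nabla^2g_i\,d\iota\succ0.
\]
This is~\eqref{eq:Gamma} with $\Gamma=-d\sigma\,d^2\iota$, whence~(ii).

It remains to prove (ii)$\implies$(iii). We take $\WW=\RR^n$, and we construct a
convex core in four steps.

\step First, we add variables in order to merge the local charts. In
Proposition~\ref{pr:kernel}, finitely many of the~$R_a$ have a support that
meets~$P$. Stacking these, and the corresponding~$\kappa_a$, gives
$R:\RR^n\to\RR^{n\times r}$ and $\kappa:\RR^n\to\RR^r$ such that, for $w\in P$,
\[
R(w)\,d\kappa(w)=I,\qquad\eta(w',w)=R(w)(\kappa(w')-\kappa(w)).
\]
Let $N=n+r$ and $c>0$. For $u=(w,\xi)\in\RR^N$, we define
\[
\nu(u)=\xi-\kappa(w),\quad\pi(u)=w+R(w)\nu(u),\quad\sigma_0=(\pi,c\nu),
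\quad f_i=h_i\circ\pi+c^2|\nu|^2.
\]
Put $\ell(w)=(w,\kappa(w))$ and $S=\ell(P)$, so that
$\sigma_0(\ell(w))=(w,0)$. At a point $\ell(w)\in S$, we have
$d\pi(\dot w,\dot\xi)=\dot w+R(w)\,d\nu(\dot w,\dot\xi)=R(w)\dot\xi$. The first
expression shows that $d\sigma_0$ is invertible on~$S$, so $\sigma_0$ is a
diffeomorphism near~$S$. The second one shows that, for $w\in P$ and all~$w'$,
\[
f_i(\ell(w'))-f_i(\ell(w))-df_i(\ell(w))\big(\ell(w')-\ell(w)\big)=B_i(w',w).
\]
We draw two consequences. The first is that
\begin{equation}
f_i(u')>f_i(u)+df_i(u)(u'-u)\qquad\text{for distinct }u,u'\in S.
\label{eq:tangent}
\end{equation}
The second is that, on~$S$, the Hessian
$\nabla^2f_i=\nabla^2(h_i\circ\pi)+2c^2d\nu^\top d\nu$ is positive definite on
the range of~$d\ell$, which is $\ker d\nu$. By Finsler's lemma, we can fix~$c$
such that all the~$f_i$ are strongly convex near~$S$.

From now on, $h$ denotes the family $h(w)+|\zeta|^2\one$ on
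$\RR^n\times\RR^r=\RR^N$, and $P$, $m$, $\gamma$ refer to it. It suffices to
prove~(iii) for this family. We have $f=h\circ\sigma_0$ and $\sigma_0(S)=P$.

\step Second, we extend the~$f_i$, by an argument in the manner
of~\cite{Ghomi,Yan}. There are a compact neighborhood~$S'$ of~$S$ and $\alpha>0$
such that
\[
f_i(u')\geq f_i(u)+df_i(u)(u'-u)+\alpha|u'-u|^2,\qquad u,u'\in S'.
\]
This follows from strong convexity for close points, and from~\eqref{eq:tangent}
and compactness for the others. For $u'\in\RR^N$, let $\hat f_i(u')$ be the
maximum of the right-hand side over $u\in S'$. Then $\hat f_i=f_i$ on~$S'$, and
$\hat f_i-\alpha|\cdot|^2$ is convex. The mollifications of~$\hat f_i$ have
Hessians at least~$2\alpha I$, and they converge to~$f_i$ in~$C^2$ on compact
subsets of $\mathrm{int}S'$. We glue a fine mollification to~$f_i$ with a fixed
cutoff supported in $\mathrm{int}S'$. This yields strongly convex
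functions~$g_i$ on~$\RR^N$ such that $g=h\circ\sigma_0$ on an open
neighborhood~$O$ of~$S$, on which $\sigma_0$ is a diffeomorphism.

\step Third, we extend~$\sigma_0$ to a recovery mapping. For $\lambda\in\Delta$,
the convex function~$g_\lambda$ has a critical point at
$\sigma_0^{-1}(w_\lambda)\in S$, so that $g_\lambda\geq h_\lambda(w_\lambda)$
on~$\RR^N$. By Proposition~\ref{pr:lagr}, we get $h(m(g(u)))\leq g(u)$ for
all~$u$. Let $K\subset O$ be a compact neighborhood of~$S$. Let
$T:\RR^N\to[0,+\infty]$ be continuous, zero near~$K$, and infinite outside a
compact subset of~$O$. We set
\[
\sigma_1(u)=\gamma\big(m(g(u)),\sigma_0(u),T(u)\big)\ \text{ for }u\in O,
\qquad\sigma_1(u)=m(g(u))\ \text{ otherwise}.
\]
This mapping is continuous and equals~$\sigma_0$ near~$K$. It satisfies
$h\circ\sigma_1\leq g$ by~\eqref{eq:gamma}.

\step Fourth, we fill the gap with squares. Let $D\supset K$ be an open ball,
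and let $b$ be a cutoff, zero near~$S$ and equal to~$1$ outside~$K$. We fix
$\delta>0$ such that the $g_i+\delta b^2$ are strongly convex near~$\overline D$.
We then approximate~$\sigma_1$ by a smooth mapping~$\sigma$, equal to~$\sigma_0$
near~$K$, such that $h\circ\sigma<g+\delta\one$ near~$\overline D$. The
functions
\[
z_i=b\sqrt{g_i+\delta-h_i\circ\sigma},\qquad i=0,\ldots,p,
\]
are smooth near~$\overline D$. They satisfy
$h_i\circ\sigma+z_i^2=g_i+\delta b^2$, both on~$K$ (where $h\circ\sigma=g$) and
outside~$K$ (where $b=1$). We put
\[
j(u)=\big(\sigma(u),z(u),y(u)\big),\quad y(u)=\big(b(u),b(u)u\big),\quad
Q_i(z,y)=z_i^2+\varepsilon(|z|^2+|y|^2).
\]
The components of $(h\oplus Q)\circ j$ are
$g_i+\delta b^2+\varepsilon(|z|^2+|y|^2)$, which are strongly convex on~$D$ for
small $\varepsilon>0$. The mapping~$j$ is an injective immersion: $y$
determines~$b$, it is an injective immersion where $b>0$, and $\sigma$ is one
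near $K\supset\{b=0\}$. Moreover, $j(S)=P\times\{0\}$. With
$J_0(u,z,y)=(\sigma_0(u),z,y)$, we see that $j$ is a convex core of $h\oplus Q$.
Proposition~\ref{pr:core} gives~(iii).
\end{proof}

\begin{corollary}
\label{cor:main}
\leavevmode
\begin{enumerate}
\item If the components of a family have positive definite Hessians for some
Riemannian metric, then the family is convexifiable with slack variables.
\item For a family of polynomials on~$\RR^n$ with rational coefficients, the
existence of an exact convex relaxation is decidable.
\item Let $h$ be a smooth mapping that passes {\rm(T)} everywhere, with
components that need not be inf-compact. Let $\bar y\in\RR^{p+1}$ be such that
$\{h\leq\bar y+\one\}$ is compact and $\{h<\bar y+\one\}$ is connected. Then, for
some positive definite forms~$Q_i$, a diffeomorphism from an open convex set onto
$\{h\oplus Q<\bar y\}$ makes all the components of $h\oplus Q$ strongly convex.
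\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, normal coordinates give~(ii). For the second one, (i) is a
first-order sentence over the reals, which is decidable by Tarski's theorem. For
the third one, let $\psi$ be smooth and convex on $]-\infty,1[$, zero on~$\RR_-$,
with limit~$+\infty$ at~$1$. The functions
$\hat h_i=h_i+\sum_l\psi(h_l-\bar y_l)$ form a locally convexifiable family on
$\{h<\bar y+\one\}$. We apply the theorem to it, and we restrict to the set
$\{\hat h\oplus Q<\bar y\}=\{h\oplus Q<\bar y\}$. This set is convex in the new
coordinates, and $\hat h=h$ on it.
\end{proof}

\subsection{Hidden convexity in the regular case}
\label{ss:regular}

We call a family \emph{regular} if $dh$ has rank~$p$ at every point of~$P$. This
is Smale's rank assumption~\cite{Smale}. At a Karush--Kuhn--Tucker point, it
means that the gradients of the $p$ constraints are linearly independent.

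For a regular family, (L) can be read on a conditional infimum. Indeed,
$s=(h_1-h_0,\ldots,h_p-h_0)$ is a submersion at each $w\in P$, and in a chart
$(s,v)$ all the Lagrangians have the same Hessian as~$h_0$. Taking a Schur
complement, we see that (L) holds if and only if, at each $w\in P$,
\begin{itemize}
\item $w$ is a nondegenerate local minimizer of~$h_0$ on its fiber under~$s$;
\item for a small neighborhood~$U$ of~$w$, the conditional infimum
$\inf[\,h_0|_U\mid s\,]$ is strongly convex near~$s(w)$.
\end{itemize}
The next theorem thus shows that the sufficient condition of~\cite{CD21}, once
made local and nondegenerate, is necessary and sufficient.

\subsubsection{One slack variable per constraint is enough}

\begin{theorem}
\label{th:regular}
For a regular family, the conditions of Theorem~\ref{th:main} are equivalent
to~{\rm(L)}. When they hold, the family is convexifiable with $p$ slack
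variables. More precisely, for all small $\varepsilon>0$, the following family
on $\WW\times\RR^p$ is convexifiable:
\begin{equation}
h_0(w)+\varepsilon|z|^2,\qquad
h_i(w)+z_i^2+\varepsilon|z|^2\quad(i=1,\ldots,p).
\label{eq:slack}
\end{equation}
\end{theorem}

\begin{proof}
We know that (i) implies~(L), so we assume~(L) and prove that~\eqref{eq:slack}
is convexifiable. The case $p=0$ follows from Proposition~\ref{pr:shell}. We take
$p\geq1$ and $\WW=\RR^n$, and we construct a convex core in three steps.

\step First, we introduce a conditional infimum. Define $h'$ by
$h_i=h'_i+\varepsilon\sum_lh'_l$, and let $\theta=(h'_1,\ldots,h'_p)$. For
$\mu\in\RR^p_+$, the function $h'_0+\mu\cdot\theta$ is a positive multiple
of some~$h_\lambda$, where $\lambda$ is within $O(\varepsilon)$ of~$\Delta$. For
small~$\varepsilon$, Proposition~\ref{pr:lagr} provides a critical point~$w(\mu)$
of this function, smooth in~$\mu$, with Hessian $H\succ0$, at which $dh$ has
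rank~$p$. As $dh'_0=-\mu\cdot d\theta$ there, $d\theta$ has rank~$p$. The
function $\psi(\mu)=(h'_0+\mu\cdot\theta)(w(\mu))$ satisfies
\[
\nabla\psi(\mu)=\theta(w(\mu)),\qquad
\nabla^2\psi=-d\theta\,H^{-1}d\theta^\top\prec0.
\]
Consider the convex nonincreasing function
$f(x)=\sup_{\mu\geq0}(\psi(\mu)-\mu\cdot x)$, and let $X$ be the interior of its
effective domain. Since $\psi$ is strictly concave, $f$ is~$C^1$ on~$X$, and the
supremum is attained at the single point $\mu(x)=-\nabla f(x)$
\cite[Sections~25--26]{Rockafellar}. For $\bar\sigma(x)=w(\mu(x))$, the
optimality conditions give\footnote{So $f(x)$ is the infimum of~$h'_0$ over the
surface $w(\RR^p_+)$ under the constraint $\theta\leq x$.}
\[
\theta(\bar\sigma(x))\leq x,\qquad h'_0(\bar\sigma(x))=f(x).
\]
The mapping $\nabla\psi$ is a diffeomorphism from $]0,+\infty[^p$ onto an open
set $O\subset X$. On~$O$, the mapping~$\bar\sigma$ is smooth,
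$\theta\circ\bar\sigma$ is the identity, and $f$ is strongly convex. For
$\lambda\in\Delta$, we have $h_\lambda=\sum_i(\lambda_i+\varepsilon)h'_i$, with
positive coefficients. Hence $S=\theta(P)$ lies in~$O$, and $\bar\sigma(S)=P$.

We also need the following fact:
\begin{equation}
\text{for each }x\in X,\text{ some }t>0\text{ satisfies }
x-t\one\in X\text{ and }f(x-t\one)>f(x).
\label{eq:shift}
\end{equation}
This is clear if $\mu(x)\neq0$. Otherwise, $x$ belongs to the set
$\nabla\psi(0)+\RR^p_+$ of the minimizers of~$f$. This closed set lies in~$X$,
because the concave function $\psi(\mu)-\mu\cdot\nabla\psi(0)$ has a unique
maximizer on~$\RR^p_+$, hence decreases at least linearly at infinity. We then
take $x-t\one$ just outside this set.

\step Second, we smooth~$\bar\sigma$. Let $D\supset S$ be a bounded open convex
set with $\overline D\subset X$. Let $b$ be a cutoff, zero near~$S$ and equal
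to~$1$ outside a compact set $K\subset O\cap D$. Let $\chi$ be a cutoff equal
to~$1$ near~$K$, with compact support $K'\subset O\cap D$. We put
$T(x)=x-\delta b(x)^2\one$. For small $\delta>0$, we have
$T(\overline D)\subset X$ and $T(K')\subset O$, and $f\circ T$ is strongly convex
near~$K'$. Outside~$K$, the function $f\circ T$ is a translate of~$f$. So it is
convex on a convex neighborhood of~$\overline D$.

Let $f_\rho$ be its mollification by an even kernel of radius~$\rho$, so that
$f_\rho\geq f\circ T$, and set
\[
g=\chi\,f\circ T+(1-\chi)\big(f_\rho+\rho(1+|x|^2)\big).
\]
For small~$\rho$, the function~$g$ is strongly convex near~$\overline D$, since
it is $C^2$-close to $f\circ T$ on~$K'$. Moreover, $g\geq f\circ T$ and
$g>\min f$, and $g$ tends uniformly to $f\circ T$ as $\rho\to0$.
By~\eqref{eq:shift} and compactness, for small~$\rho$ and all $x\in\overline D$,
the equation
\[
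f(T(x)-t\one)=g(x)
\]
has a solution $t(x)\geq0$ with $T(x)-t(x)\one\in X$. As $g>\min f$, the
multiplier~$\mu$ at this point is nonzero. So the left-hand side, which is
nondecreasing in~$t$, has a positive derivative there. It follows that $t(x)$ is
unique and continuous, and that it vanishes near~$K$.

The mapping $\sigma_1(x)=\bar\sigma(T(x)-t(x)\one)$ is continuous
on~$\overline D$. It satisfies $h'_0\circ\sigma_1=g$ and
$\theta\circ\sigma_1\leq T$, and $dh'_0=-\mu\cdot d\theta$ does not vanish on its
image. Near~$K$, it is smooth and $\theta\circ\sigma_1=T$. We approximate it by a
smooth mapping~$\sigma_2$, unchanged near~$K$. We then move $\sigma_2(x)$ along
the flow of $\nabla h'_0/|\nabla h'_0|^2$ for the time $g(x)-h'_0(\sigma_2(x))$.
If the approximation is close enough, we obtain a smooth mapping~$\sigma$ on~$D$,
equal to~$\sigma_1$ near~$K$, such that $h'_0\circ\sigma=g$ on~$D$ and
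$\theta(\sigma(x))<x$ outside~$K$.

\step Third, we define the core. For $i=1,\ldots,p$, let
$z_i(x)=\sqrt{x_i-h'_i(\sigma(x))}$. This function is smooth, as it equals
$\sqrt\delta\,b$ near~$K$ and the radicand is positive elsewhere. The mapping
$j=(\sigma,z)$ has the left inverse $(w,z)\mapsto(h'_i(w)+z_i^2)_{i\geq1}$, so it
is an injective immersion, and $j(S)=P\times\{0\}$. Along~$j$, the
functions~\eqref{eq:slack} are
\[
(1+\varepsilon)g(x)+\varepsilon\,\one\cdot x,\qquad
\varepsilon g(x)+x_i+\varepsilon\,\one\cdot x\quad(i=1,\ldots,p),
\]
which are strongly convex.

As $O$ is contractible, $\ker d\theta(\bar\sigma(x))$ has a basis~$E(x)$ that is
smooth in $x\in O$. The mapping $(x,v)\mapsto\bar\sigma(x)+E(x)v$ defines
coordinates near~$P$. So does $(\theta,v)$, since $\theta$ and~$x$ agree to first
order along $v=0$. In the chart $(\theta,v)$, the Hessian of~$h'_0$ is that of
$h'_0+\mu\cdot\theta$, so it is positive definite on~$P$. Each~$h_i$ is a
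positive multiple of~$h'_0$ plus a linear function, hence is strongly convex
near~$P$. We take for~$J_0$ the inverse of the chart $(\theta,v,z)$, and we apply
Proposition~\ref{pr:core}.
\end{proof}

If range transformations are allowed too, as in~\cite{Horst}, the criterion
becomes the strong second-order sufficient condition of~\cite{Robinson}, imposed
at all Fritz John points.

\begin{corollary}
For a regular family~$h$, the following are equivalent:
\begin{enumerate}
\item there is a smooth $\phi:\RR\to\RR$, with $\phi'>0$ and
$\phi(+\infty)=+\infty$, such that $(\phi\circ h_i)_i$ is convexifiable with $p$
slack variables;
\item whenever $\lambda\in\Delta$ and $dh_\lambda(w)=0$, the Hessian
$\nabla^2h_\lambda(w)$ is positive definite on
$\bigcap_{i:\lambda_i>0}\ker dh_i(w)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The transformed family is regular, with the same critical set. Up to positive
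factors, the Hessians of its Lagrangians at their critical points are
\[
\nabla^2h_\lambda+\sum_i\lambda_i\frac{\phi''}{\phi'}(h_i)\,dh_i^\top dh_i,
\qquad\text{where }dh_\lambda=0.
\]
So the first item implies the second. Conversely, the critical pairs
$(w,\lambda)$ with $\min_ih_i(w)\leq t$ form a compact set. By Finsler's lemma,
there is a nondecreasing $c(t)\geq0$ such that
$\nabla^2h_\lambda+c(t)\sum_i\lambda_idh_i^\top dh_i\succ0$ on this set. Any
smooth~$\phi$ with $\phi'>0$ and $\phi''/\phi'\geq c$ yields~(L), and
Theorem~\ref{th:regular} applies.
\end{proof}

\subsubsection{One slack variable per constraint is needed}

\begin{theorem}
\label{th:lower}
For every $p\geq2$, there is a regular family on~$\RR^p$ that satisfies
{\rm(L)} and is not convexifiable with fewer than $p$ slack variables.
\end{theorem}

\begin{proof}
We proceed in three steps. The family depends on a small $\delta>0$, and the
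constants in $O(\delta)$ depend only on~$p$ and on the function~$\chi$ below.

\step First, we define the family. Let
$\WW=\{w\in\RR^{p+1}\mid\one\cdot w=1\}$ and $\kappa=1/(p+2)$. Let $\mathcal V$
be the set of the vectors
\[
v_a=\kappa\one-e_a,\qquad v_{ab}=e_a+e_b-\kappa\one\quad(a\neq b).
\]
Let $\chi$ be a nonincreasing cutoff, equal to~$1$ on $]-\infty,-1]$ and to~$0$
on~$\RR_+$. The function $\omega(t)=-\int_0^ts\chi'(s)\,ds$ is bounded. Let
$\psi\geq0$ be smooth and convex on~$\WW$, zero on~$\Delta$, and at least~$1$
wherever some $w_i\leq-\delta^2$. With $\chi_v(w)=\chi(v\cdot w/\delta)$, we set
\[
h_i(w)=\sum_{v\in\mathcal V}\Big(\chi_v(w)\,v\cdot e_i
+\delta\,\omega(v\cdot w/\delta)\Big)+\delta|w-e_i|^2+\psi(w).
\]
These functions are inf-compact. For $\lambda\in\Delta$ and $\xi$ tangent
to~$\WW$, we compute
\[
dh_\lambda(w)\xi=\xi^\top A(w)(w-\lambda)+d\psi(w)\xi,\qquad
A(w)=2\delta I-\frac1\delta\sum_v\chi'(v\cdot w/\delta)\,vv^\top\succ0.
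\]
Taking $\xi=w-\lambda$ shows that the only critical point of~$h_\lambda$ is
$w=\lambda$, and the Hessian there is positive definite. So (L) holds. The forms
$dh_i-dh_0:\xi\mapsto\xi^\top A(w)(e_0-e_i)$ are linearly independent, so $h$ is
regular.

\step Second, we study one pair of indices. Suppose that the components of
$g=(h\oplus Q)\circ\Phi$ are convex, where $\Phi$ maps a convex set onto
$\WW\times\RR^k$. Fix $a\neq b$, and let $c=\sum_{i\neq a,b}v_i$. For
$\alpha,\beta\geq0$ with $\alpha+\beta\leq2$, let
$\lambda^{\alpha\beta}\in\Delta$ have coordinates $\alpha\kappa$ at~$a$
and~$\beta\kappa$ at~$b$, the others being equal, hence larger than~$\kappa$. For
small~$\delta$, we have, up to $O(\delta)$,
\begin{gather*}
h(\lambda^{00})=c+v_{ab},\qquad h(\lambda^{20})=c+v_a,\qquad
h(\lambda^{02})=c+v_b,\\
h(\lambda^{10})=h(\lambda^{01})=h(\lambda^{11})=c.
\end{gather*}
Since $\lambda$ minimizes~$h_\lambda$, it follows that
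\begin{equation}
\lambda\cdot(h(w)-c)\geq-O(\delta)\quad\text{for }w\in\WW,\
\lambda\in\{\lambda^{10},\lambda^{01},\lambda^{11}\}.
\label{eq:support}
\end{equation}
Let $u$, $u_a$, $u_b$ be the preimages under~$\Phi$ of $(\lambda^{00},0)$,
$(\lambda^{20},0)$, $(\lambda^{02},0)$, and let $(w,z)=\Phi((u+u_a)/2)$. As
$v_{ab}+v_a=e_b$, convexity gives
\begin{equation}
h(w)+Q(z)\leq c+\tfrac12e_b+O(\delta).
\label{eq:mid}
\end{equation}
The coordinates of~$\lambda^{10}$ are positive, except for the one at~$b$, which
is zero. So \eqref{eq:support} and~\eqref{eq:mid} give $Q_i(z)=O(\delta)$ for
$i\neq b$.

We claim that $h(w)=c+O(\delta)$. We have
$\lambda^{10}\cdot c=\sum_v\min(0,v\cdot\lambda^{10})$, so~\eqref{eq:mid} implies
\[
\psi(w)+\sum_v\Big(\chi_v(w)\,v\cdot\lambda^{10}-\min(0,v\cdot\lambda^{10})\Big)
\leq O(\delta).
\]
All the terms are nonnegative, hence each of them is $O(\delta)$. In particular,
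$\psi(w)<1$, so that $w\geq-\delta^2\one$. The only vectors of~$\mathcal V$
orthogonal to~$\lambda^{10}$ are $v_{ab}$ and~$v_a$, whence
\[
h(w)=c+\chi_{v_{ab}}(w)\,v_{ab}+\chi_{v_a}(w)\,v_a+O(\delta).
\]
Reading~\eqref{eq:mid} at the index~$a$ and at an index $i\neq a,b$, we get
$\chi_{v_{ab}}(w)-\chi_{v_a}(w)=O(\delta)$. Since
$v_{ab}\cdot w+v_a\cdot w=w_b\geq-\delta^2$, one of these two values of~$\chi$ is
at most $\chi(-\delta)=O(\delta)$. The claim follows.

Thus $g((u+u_a)/2)=c+t_be_b+O(\delta)$, where $t_b=Q_b(z)$. By symmetry,
$g((u+u_b)/2)=c+t_ae_a+O(\delta)$, where $t_a=Q_a(z')$ for some~$z'$ with
$Q_i(z')=O(\delta)$ for $i\neq a$. The centroid~$\bar u$ of $u$, $u_a$, $u_b$
lies on the medians through these two midpoints. Therefore
\[
3(g(\bar u)-c)\leq2t_be_b+v_b+O(\delta),\qquad
3(g(\bar u)-c)\leq2t_ae_a+v_a+O(\delta).
\]
We use the second bound at the index~$a$ and the first one at the other indices,
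and we take the scalar product with~$\lambda^{11}$. As $Q\geq0$,
\eqref{eq:support} gives $\kappa(2t_a+2t_b-1)\geq-O(\delta)$. Hence
$\max(t_a,t_b)\geq1/5$ for small~$\delta$.

\step Third, we count. By the second step, every pair of indices contains an
index~$b$ for which some $z^b\in\RR^k$ satisfies
\[
Q_b(z^b)\geq1/5,\qquad Q_i(z^b)=O(\delta)\quad(i\neq b).
\]
So at least~$p$ of the $p+1$ indices have this property. Suppose that the
corresponding vectors are linearly dependent. Then one of them, say~$z^b$, is a
combination of the others with coefficients in $[-1,1]$. The triangle inequality
for $\sqrt{Q_b}$ gives $Q_b(z^b)=O(\delta)$, which is false for small~$\delta$.
Hence $k\geq p$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For smooth inf-compact problems and strongly convex models, hidden convexity can
be detected without guessing the convexifying mapping. A pointwise test decides
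whether an exact convex relaxation exists, and the same test decides whether the
problem becomes convex under a change of variables after slack variables are
added. For regular problems, the test bears on a local conditional infimum, and
the worst-case number of slack variables is exactly~$p$ when $p\geq2$.

Three questions remain open. First, for families that are not regular, the number
of slack variables in our proof depends on a covering of the critical set; we do
not know whether it can be bounded in terms of $n$ and~$p$. Second, strong
convexity cannot simply be replaced by convexity. A constant function on a circle
is convex in every chart, but it admits no relaxation as in~\eqref{eq:relax},
since a circle is not a retract of a convex set. A theory of the degenerate case
must therefore involve global conditions. Third, our results are existence
statements, with no bound on the distortion of the change of variables. Such a
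bound would be needed to deduce complexity estimates of the kind proved
in~\cite{FHLW}.

\end{document}
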